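# Nearly Invariant Subspaces and the Termination of Minimum Residual Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that every Krylov subspace of a square matrix $A$ contains a subspace of codimension less than $32/\epsilon^2$ which is invariant under a matrix within distance $\epsilon\|A\|$ of $A$ in the 2-norm. No assumption is made on the order of $A$, its spectrum, or its departure from normality. By duality, if $A$ is nonsingular and $\epsilon<1/\kappa_2(A)$, a perturbation of relative size at most $\epsilon$, depending on the right-hand side, makes GMRES terminate within $\lceil 32/\epsilon^2\rceil$ steps. One perturbation serves all right-hand sides if $O(\epsilon^{-2}\log(2/\epsilon))$ steps are allowed. The first two bounds are optimal up to a constant factor. The exponent 2 cannot be lowered even if $A$ is normal and well conditioned and the residual is only to be halved. The results assume exact arithmetic, and the subspaces and perturbations may be complex when $A$ is real.

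## 1 Introduction

Minimum Residual methods such as GMRES [17] solve a nonsingular system $Ax=b$ by minimizing the residual norm over corrections from the Krylov subspace

$$K_m=\operatorname{span}\{r_0,Ar_0,\ldots,A^{m-1}r_0\},$$

where $r_0$ is the initial residual. For nonnormal $A$ the eigenvalues alone say little about this process, since any nonincreasing sequence of residual norms is compatible with any nonzero eigenvalues [12].

Saad [16] proposed an analysis which uses neither eigenvectors nor definiteness. He calls a subspace $\mathcal W$ with orthonormal basis $U$ *$\epsilon$-invariant* if, for some matrices $E$ and $G$,

$$AU=(U+E)G,\qquad \|E\|\le\epsilon. \tag{1}$$

When $K_m$ contains such a subspace, he proves that

$$\cos\angle(r_0,AK_m)\ \ge\ \frac{\cos\angle(r_0,\mathcal W)-\epsilon}{1+\epsilon}. \tag{2}$$

He also remarks, without proof, that nearly invariant subspaces can generally be expected in $K_m$ once $m$ is large. Two questions follow. How much of a Krylov subspace is nearly invariant? And how large must a nearly invariant subspace be in order to contain $r_0$?

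Earlier work related to these questions is of three kinds. Convergence bounds for the Arnoldi method, see, e.g., [7], concern a prescribed invariant subspace, and depend on spectral separation, nonnormality, and the starting vector. Regularization results [4, 5, 9] hold for all matrices and produce a nearby matrix with well conditioned eigenvectors, but their bounds grow with the order $n$. In operator theory, Apostol, Foiaş, and Voiculescu [1] characterized the operators which admit exhausting sequences of finite dimensional nearly invariant subspaces, and Voiculescu [18] characterized the limits of algebraic operators. These two theorems are the closest qualitative antecedents of our results. They give no rates.

In this paper we answer both questions up to an absolute constant. For every $k\le\dim K_m$, we find a subspace $\mathcal W$ of codimension $k$ in $K_m$ whose orthogonal projector $P_{\mathcal W}$ satisfies

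$$\|(I-P_{\mathcal W})AP_{\mathcal W}\|\ \le\ \sqrt{\frac{32}{k+1}}\ \|A\|. \tag{3}$$

Neither $m$ nor $n$ appears in this inequality. Thus $d+O(\epsilon^{-2})$ Arnoldi steps, if no breakdown occurs, always contain a $d$-dimensional invariant subspace with relative backward error $\epsilon$. A dual form of the result places any given vector in a nearly invariant subspace of dimension $O(\epsilon^{-2})$. It follows that no property shared by all matrices within relative distance $\epsilon<1/\kappa_2(A)$ of $A$ can force GMRES to take more than $\lceil 32/\epsilon^2\rceil$ steps.

Section 2 proves a block version of (3). Section 3 applies it to GMRES and then treats all right-hand sides at once by a different argument. Section 4 gives lower bounds.

## 2 Basic bounds for nearly invariant subspaces

All spaces are complex. The 2-norm is denoted by $\|\cdot\|$, the Frobenius norm by $\|\cdot\|_F$, and $\kappa_2(A)=\|A\|\,\|A^{-1}\|$. The letter $C$ stands for absolute constants. For a subspace $\mathcal W$ define

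$$\rho(\mathcal W)=\|(I-P_{\mathcal W})AP_{\mathcal W}\|.$$

This is the norm of the smallest perturbation of $A$ which makes $\mathcal W$ invariant. It is attained by $-(I-P_{\mathcal W})AP_{\mathcal W}$.

We build $\mathcal W$ by deflating one approximate eigenvector at a time. Small individual residuals are not enough, because many of them may point in the same direction. We must therefore be able to steer each new residual away from the previous ones.

### 2.1 A weighted residual inequality

For a rectangular pencil $H-\lambda J$, the minimum of $\|(H-\lambda J)v\|$ over scalars $\lambda$ and unit vectors $v$ is a distance to uncontrollability [11]. For fixed $\lambda$, the same minimization defines refined Ritz vectors [13]. The following lemma bounds this minimum in an arbitrary weighted norm. The weight enters only through its trace.

**Lemma 2.1** *Let $H$ and $J$ be $N\times k$ matrices with $\|H\|\le1$ and $J^HJ=I$. Assume that $N=k+s$ with $s\ge1$ and $N\ge30s$. Then for every Hermitian positive definite matrix $\Omega$ of order $N$, there are a scalar $\lambda$ and a unit vector $v$ such that $f=(H-\lambda J)v$ satisfies*

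$$f^H\Omega f\ \le\ \frac{16\,s}{3N^2}\operatorname{tr}\Omega. \tag{4}$$

**Proof.** Define

$$G=\Big(I+\frac{3N}{\operatorname{tr}\Omega}\,\Omega\Big)^{1/2},\qquad F(\lambda)=G(H-\lambda J).$$

Then $\|G^{-1}\|\le1$ and $\operatorname{tr}G^2=4N$. Convexity of $t^{-1/2}$ gives $\operatorname{tr}G^{-1}\ge N/2$. Since $I-JJ^H$ is an orthogonal projector of rank $s$,

$$\operatorname{tr}(J^HG^{-1}J)\ \ge\ N/2-s. \tag{5}$$

If $F(\lambda)$ has a null vector for some $\lambda$, then (4) holds with $f=0$. Otherwise $F^+=(F^HF)^{-1}F^H$ is a smooth function of $\lambda$, and $Q=I-FF^+$ is an orthogonal projector of rank $s$. From $\partial F/\partial\bar\lambda=0$ and $\partial F^H/\partial\bar\lambda=-J^HG$ we obtain

$$\frac{\partial F^+}{\partial\bar\lambda}=-(F^HF)^{-1}J^HG\,Q.$$

For $|\lambda|>1$, the matrix $L=(J^HH-\lambda I)^{-1}J^HG^{-1}$ is a left inverse of $F$, and $\|L\|\le1/(|\lambda|-1)$. Hence $F^+=LFF^+=L-LQ$. For $t>1$, Green's formula and the identity $\frac1{2\pi i}\oint_{|\lambda|=t}L\,d\lambda=-J^HG^{-1}$ yield

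$$\frac1\pi\int_{|\lambda|\le t}(F^HF)^{-1}J^HGQ\;d^2\lambda=J^HG^{-1}+\frac1{2\pi i}\oint_{|\lambda|=t}LQ\,d\lambda,$$

where $d^2\lambda$ is area measure. Multiply on the right by a constant $N\times k$ matrix $M$ and take traces. Since $F^+(F^+)^H=(F^HF)^{-1}$, the result is

$$\frac1\pi\int_{|\lambda|\le t}\operatorname{tr}\big[(QGJF^+)^H(QMF^+)\big]\,d^2\lambda=\operatorname{tr}(J^HG^{-1}M)+\frac1{2\pi i}\oint_{|\lambda|=t}\operatorname{tr}(LQM)\,d\lambda. \tag{6}$$

We use this identity twice. First take $M=GJ$. The relation $QF=0$ gives $QGJ=QGH/\lambda$, so the last integrand is $O(t^{-2})$. Letting $t\to\infty$,

$$\frac1\pi\int_{\mathbb C}\|QGJF^+\|_F^2\,d^2\lambda=k. \tag{7}$$

Next take $M=J$ and $t=4/3$. On the circle, $|\operatorname{tr}(LQJ)|\le s\|L\|\le3s$, so the contour term has modulus at most $4s$. Let $\sigma$ be the minimum of the smallest singular value of $F(\lambda)$ over $|\lambda|\le4/3$. In this disk $\|QJF^+\|_F\le\sqrt s/\sigma$. By (5), (6), (7), and the Cauchy–Schwarz inequality,

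$$\frac N3\ \le\ \frac N2-5s\ \le\ \frac43\,\frac{\sqrt{ks}}{\sigma}.$$

Thus $\sigma^2\le16s/N$. For a pair $\lambda,v$ which attains $\sigma$, we have

$$\frac{3N}{\operatorname{tr}\Omega}\,f^H\Omega f\ \le\ \|Gf\|^2=\sigma^2,$$

and (4) follows. ■

### 2.2 Deflation with a barrier

Assume that $\|A\|\le1$. Let $S$ be a subspace of dimension $m$, and suppose that $S^+=S+AS$ has dimension $m+s$ with $s\ge1$. Given $\mathcal W\subset S$ of codimension $k$, denote by $\mathcal Y$ and $\mathcal Y^+$ its orthogonal complements in $S$ and $S^+$. Their dimensions are $k$ and $N=k+s$.

Let $J:\mathcal Y\to\mathcal Y^+$ be the inclusion, and define

$$H=P_{\mathcal Y^+}A|_{\mathcal Y},\qquad R=P_{\mathcal Y^+}A|_{\mathcal W},\qquad Z=RR^H. \tag{8}$$

The matrix $Z$ acts on $\mathcal Y^+$, and $\rho(\mathcal W)^2=\|Z\|$.

Suppose that a unit vector $v\in\mathcal Y$ is added to $\mathcal W$. The new space $\mathcal Y^+$ is orthogonal to $v$, so $Av$ and $f=(H-\lambda J)v$ have the same projection onto it, for any $\lambda$. Therefore the new matrix $Z'$ is the compression of $Z+ff^H$ to the orthogonal complement of $v$ in $\mathcal Y^+$.

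We control these updates with the upper barrier of Batson, Spielman, and Srivastava [6],

$$\Phi_u(Z)=\operatorname{tr}(uI-Z)^{-1},\qquad u>\|Z\|.$$

Our space shrinks at each step, so the parameters must depend on its dimension. Set

$$u_N=\frac{32s}{N},\qquad\delta_N=\frac{32s}{3N^2}.$$

**Algorithm 2.1** *Weighted deflation*

1. Set $\mathcal W:=\{0\}$.
2. For $k=m,m-1,\ldots,1$ Do:
3. &emsp;Set $N=k+s$ and form $J$, $H$, and $Z$ as above.
4. &emsp;If $N\ge30s$, set $T=((u_N+\delta_N)I-Z)^{-1}$ and $\Omega=T+T^2/(\delta_N\operatorname{tr}T^2)$, and select $\lambda,v$ by Lemma 2.1.
5. &emsp;Else select any unit vector $v\in\mathcal Y$.
6. &emsp;Set $\mathcal W:=\mathcal W\oplus\operatorname{span}\{v\}$.
7. EndDo

**Theorem 2.1** *Let $A$ be any square matrix and let $S$ be a subspace of dimension $m$ such that $\dim(S+AS)\le m+s$, where $s\ge1$. Then there are nested subspaces $S=\mathcal W_0\supset\mathcal W_1\supset\cdots\supset\mathcal W_m=\{0\}$, with $\dim\mathcal W_k=m-k$, such that*

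$$\rho(\mathcal W_k)\ \le\ \sqrt{\frac{32\,s}{k+s}}\ \|A\|,\qquad k=0,\ldots,m. \tag{9}$$

**Proof.** If $S$ is invariant, use the Schur form of $A|_S$. Otherwise we may assume that $\|A\|=1$. Since the bound increases with $s$, we may also assume that $\dim(S+AS)=m+s$.

For $N=k+s\le32s$, inequality (9) holds for every subspace. It is therefore enough to show that the steps of Algorithm 2.1 with $N\ge30s$ preserve the conditions

$$\|Z\|<u_N,\qquad\Phi_{u_N}(Z)\le1/\delta_N. \tag{10}$$

They hold initially, because $Z=0$ and $N/u_N=1/(3\delta_N)$.

Assume (10) and write $u=u_N$, $\delta=\delta_N$. Comparing eigenvalues term by term gives

$$\operatorname{tr}T+\delta\operatorname{tr}T^2\ \le\ \Phi_u(Z)\ \le\ 1/\delta. \tag{11}$$

In particular $\operatorname{tr}\Omega\le2/\delta$, and (4) becomes

$$f^HTf+\frac{f^HT^2f}{\delta\operatorname{tr}T^2}\ \le\ 1.$$

It follows that $f^HTf<1$, and hence $\|Z+ff^H\|<u+\delta$. By the Sherman–Morrison formula and (11),

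$$\Phi_{u+\delta}(Z+ff^H)=\operatorname{tr}T+\frac{f^HT^2f}{1-f^HTf}\ \le\ \operatorname{tr}T+\delta\operatorname{tr}T^2\ \le\ \frac1\delta.$$

By eigenvalue interlacing, the compression $Z'$ also satisfies $\|Z'\|<u+\delta$ and $\Phi_{u+\delta}(Z')\le1/\delta$.

It remains to move the barrier to $u_{N-1}$. The distance to be covered is

$$u_{N-1}-u_N-\delta_N=\frac{32s}{3}\,\frac{2N+1}{N^2(N-1)}>0.$$

Since $Z'$ has order $N-1$, the Cauchy–Schwarz inequality gives, for $w>\|Z'\|$,

$$\frac{d}{dw}\,\frac1{\Phi_w(Z')}=\frac{\operatorname{tr}(wI-Z')^{-2}}{\Phi_w(Z')^2}\ \ge\ \frac1{N-1}.$$

Consequently,

$$\frac1{\Phi_{u_{N-1}}(Z')}\ \ge\ \frac{32s}{3}\left[\frac1{N^2}+\frac{2N+1}{N^2(N-1)^2}\right]\ \ge\ \frac{32s}{3(N-1)^2}=\delta_{N-1}.$$

This is (10) with $N$ replaced by $N-1$. ■

## 3 Krylov subspaces

### 3.1 Nearly invariant subspaces of $K_m$

Since $K_m+AK_m=K_{m+1}$, Theorem 2.1 applies with $s=1$ and gives (3). For a block Krylov subspace, $s$ can be taken to be the block size. The construction uses only the restriction of $A$ to $S$. It can therefore be carried out on the Arnoldi matrix $\bar H_m$, with no further products by $A$.

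The next corollary proves Saad's remark in quantitative form. It also shows that the GMRES residual norm is determined, up to $\epsilon\|r_0\|$, by a least-squares problem whose size is bounded independently of $m$.

**Corollary 3.1** *Let $A$ be nonsingular, $\dim K_m=m$, and $0<\epsilon<1$. Then $K_m$ contains a subspace $\mathcal W$ which is $\epsilon$-invariant in the sense of (1) and has codimension*

$$k<32\,\kappa_2(A)^2/\epsilon^2.$$

*If the $k$ columns of $Y$ span the orthogonal complement of $\mathcal W$ in $K_m$, then the $m$-th GMRES residual $r_m$ satisfies*

$$\Big|\ \|r_m\|-\min_{y\in\mathbb C^k}\|(I-P_{\mathcal W})(r_0-AYy)\|\ \Big|\ \le\ \epsilon\|r_0\|. \tag{12}$$

**Proof.** Take $k=\min\{m,\lceil32\kappa_2(A)^2/\epsilon^2\rceil-1\}$ and $\mathcal W=\mathcal W_k$. Then $\|A^{-1}\|\rho(\mathcal W)\le\epsilon$. Recall that if two subspaces have the same dimension, and every unit vector of one is within $\epsilon$ of the other, then their orthogonal projectors differ by at most $\epsilon$ in norm.

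The matrix $B=A-(I-P_{\mathcal W})AP_{\mathcal W}$ satisfies $\|Ax-Bx\|\le\epsilon\|Ax\|$ for all $x$. It is thus nonsingular, and for every subspace $\mathcal X$,

$$\|P_{A\mathcal X}-P_{B\mathcal X}\|\le\epsilon.$$

Take first $\mathcal X=\mathcal W$, and note that $B\mathcal W=\mathcal W$. If $U$ is an orthonormal basis of $\mathcal W$, then $E=P_{A\mathcal W}U-U$ has norm at most $\epsilon<1$. Hence $U+E$ is a basis of $A\mathcal W$, which gives (1).

Now take $\mathcal X=K_m$. Since $BK_m=\mathcal W+\operatorname{Ran}(AY)$, the minimum in (12) is the distance from $r_0$ to $BK_m$, while $\|r_m\|$ is its distance to $AK_m$. ■

No general bound on $\angle(r_0,\mathcal W)$ can be added to this statement. If $A$ is the cyclic shift of order $n>m$ and $r_0=e_1$, then $r_0$ is orthogonal to $AK_m$, and (2) forces $\cos\angle(r_0,\mathcal W)\le\epsilon$. A nearly invariant subspace containing $r_0$ may have to leave $K_m$. We show next that it can still be small.

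### 3.2 Termination for a nearby matrix

**Theorem 3.1** *Let $A$ be any square matrix, $\mathcal B$ a subspace of dimension $s\ge1$, and $0<\epsilon\le1$. Then there is a matrix $E$ with $\|E\|\le\epsilon\|A\|$ such that $\mathcal B$ lies in an invariant subspace of $A+E$ of dimension at most $\lceil32s/\epsilon^2\rceil$.*

*In particular, if $A$ is nonsingular and $\epsilon<1/\kappa_2(A)$, then for each $b$ there is such an $E$ for which GMRES, applied to $(A+E)x=b$ with zero initial guess, terminates within $\lceil32/\epsilon^2\rceil$ steps.*

**Proof.** Let $N=\lceil32s/\epsilon^2\rceil$. If $N\ge n$, take $E=0$. Otherwise apply Theorem 2.1 to the matrix $A^H$ and the subspace $S=\mathcal B^\perp$, with $k=N-s$. Its hypothesis holds because $S$ has codimension $s$ in $\mathbb C^n$.

The subspace $\mathcal V=\mathcal W_k^\perp$ contains $\mathcal B$ and has dimension $N$. It is invariant under $A+E$, where $E=-P_{\mathcal W_k}AP_{\mathcal V}$, and

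$$\|E\|=\|(I-P_{\mathcal W_k})A^HP_{\mathcal W_k}\|\le\epsilon\|A\|.$$

For the last assertion, take $\mathcal B=\operatorname{span}\{b\}$. The matrix $A+E$ is nonsingular, and all its Krylov subspaces generated by $b$ lie in $\mathcal V$. ■

In the language of control theory, a relative perturbation $\epsilon$ of the state matrix reduces the controllable part of any system with $s$ inputs to dimension at most $\lceil32s/\epsilon^2\rceil$.

### 3.3 One perturbation for all right-hand sides

To treat every $b$ with the same perturbation, we must bound the degree of the minimal polynomial. We first clear the spectrum away from a grid. This is the idea of pseudospectral shattering [4], but here the resolvent bound has to be independent of $n$. We obtain it by maximizing a product and testing the maximum along complex lines. This device is borrowed from the proofs of the complex plank theorem by Ball [3] and Ortega-Moreno [15].

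**Lemma 3.1** *Let $\Gamma\subset\mathbb C$ be a finite union of line segments, each of length at least one, and let $\ell$ be its total length. For every square matrix $A$ and $0<\eta\le1$, there is a matrix $B$ with no eigenvalue on $\Gamma$ such that*

$$\|B-A\|\le2\eta,\qquad\|(B-zI)^{-1}\|\le66\,\ell/\eta^2\quad\text{for all }z\in\Gamma.$$

**Proof.** Let $\mu$ be arc length on $\Gamma$ divided by $\ell$. Choose $B$ to maximize

$$\eta^2\int\log|\det(B-zI)|\,d\mu(z)-\|B-A\|_F^2.$$

The logarithmic potential of $\mu$ is continuous, so this is a continuous function of $B$. It tends to $-\infty$ as $\|B\|\to\infty$, and a maximizer exists.

Put $E=B-A$. For unit vectors $x,y$, define $a(z)=y^H(B-zI)^{-1}x$. Comparison of $B$ with $B+txy^H$ gives, for every complex $t$,

$$\eta^2\int\log|1+ta(z)|\,d\mu(z)\ \le\ 2\operatorname{Re}(t\,y^HE^Hx)+|t|^2. \tag{13}$$

We average (13) over circles in the $t$-plane. The mean of $\log|\alpha+\beta e^{i\theta}|$ is $\log\max(|\alpha|,|\beta|)$. The integrations may be interchanged because $a$ is rational, so that $\log(1+|a|)$ is integrable.

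First let $\sigma=\|E\|$, and choose $x,y$ with $E^Hx=\sigma y$. On the circle $t=-\sigma+\frac\sigma2e^{i\theta}$, the right-hand side of (13) equals $-3\sigma^2/4$. The mean of the integrand is

$$\log\max\big(|1-\sigma a|,\ \sigma|a|/2\big)\ \ge\ -\log3.$$

Therefore $\sigma^2\le\frac43\eta^2\log3$, and $\sigma\le2\eta$.

Next, for arbitrary $x,y$, averaging over $|t|=\tau$ gives

$$\eta^2\int\log^+(\tau|a|)\,d\mu\ \le\ \tau^2. \tag{14}$$

Let $z_0\in\Gamma$ be a point which is not an eigenvalue, and suppose that $\gamma=\|(B-z_0I)^{-1}\|\ge1$. Choose $x,y$ so that $|a(z_0)|=\gamma$. The Neumann series shows that $|a(z)|\ge\gamma/2$ in the disk $|z-z_0|\le1/(3\gamma)$, whose $\mu$-measure is at least $1/(3\gamma\ell)$. With $\tau=2\sqrt e/\gamma$, inequality (14) yields

$$\frac{\eta^2}{6\gamma\ell}\le\frac{4e}{\gamma^2},$$

so that $\gamma\le66\,\ell/\eta^2$. The resolvent is thus uniformly bounded at all but finitely many points of $\Gamma$. This also excludes eigenvalues on $\Gamma$. ■

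Each square of the grid now carries a block whose powers decay after a shift and a scaling. We replace it by a nilpotent block of low index, in the spirit of Apostol and Salinas [2].

**Theorem 3.2** *For every $0<\epsilon\le1$ there is a set $\Lambda_\epsilon\subset\mathbb C$ of at most $C\epsilon^{-2}\log(2/\epsilon)$ points with the following property. Every square matrix $A$ with $\|A\|\le1$ is within distance $\epsilon$ of a diagonalizable matrix whose eigenvalues lie in $\Lambda_\epsilon$.*

*Consequently, for any nonsingular $A$ and $0<\epsilon<1/\kappa_2(A)$, there is one matrix $E$ with $\|E\|\le\epsilon\|A\|$ such that GMRES for $A+E$ terminates within $C\epsilon^{-2}\log(2/\epsilon)$ steps for every initial residual.*

**Proof.** Put $\eta=\epsilon/8$. Divide the square of half-width $\eta\lceil2/\eta\rceil$ centered at the origin into $O(\eta^{-2})$ squares of side $\eta$, with centers $c_j$. The grid lines have total length $O(1/\eta)$. Lemma 3.1 gives a matrix $B$ within $2\eta$ of $A$ whose resolvent is bounded on these lines by $M=C\eta^{-3}$.

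All eigenvalues of $B$ lie inside the squares, since $\|B\|\le5/4$. Take a Schur form in which they are grouped by squares, and let $B_j$ be the corresponding diagonal blocks. The resolvent of $B_j$ is a diagonal block of the resolvent of $B$. For $T=(B_j-c_jI)/\eta$, Cauchy's formula on the boundary of the $j$-th square therefore gives

$$\|T^i\|\le\eta M\,2^{-i/2},\qquad i\ge0.$$

The matrix $X=\sum_{i\ge0}(T^H)^iT^i$ satisfies

$$I\preceq X\preceq2\eta^2M^2I,\qquad T^HXT\preceq X.$$

Let $\nu=1+\lfloor\log_4(2\eta^2M^2)\rfloor$. For $0\le\alpha<\nu$, let $Q_\alpha$ be the spectral projector of $X$ for the interval $[4^\alpha,4^{\alpha+1})$. If $x=Q_\beta x$, then

$$4^\alpha\|Q_\alpha Tx\|^2\ \le\ x^HT^HXTx\ \le\ x^HXx\ \le\ 4^{\beta+1}\|x\|^2.$$

Hence $\|Q_\alpha TQ_\beta\|\le2^{1+\beta-\alpha}$. The blocks with a fixed value of $\alpha-\beta$ have mutually orthogonal domains and ranges. Therefore the block lower triangular part $T_L=\sum_{\alpha\ge\beta}Q_\alpha TQ_\beta$ has norm at most $\sum_{i\ge0}2^{1-i}=4$.

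Replace each $B_j$ by

$$c_jI+\eta(T-T_L)+\frac{\eta}{2\nu}\sum_\alpha\alpha\,Q_\alpha.$$

These changes form a block diagonal matrix of norm at most $5\eta$, so the new matrix is within $7\eta<\epsilon$ of $A$. It is block upper triangular, and its diagonal blocks are the distinct multiples $(c_j+\alpha\eta/(2\nu))I$ of the identity. The product of the corresponding linear factors annihilates it. It is therefore diagonalizable, and we may take for $\Lambda_\epsilon$ the set of all numbers $c_j+\alpha\eta/(2\nu)$.

The statement on GMRES follows by scaling. ■

Because $\Lambda_\epsilon$ does not depend on $A$, the theorem can be applied to all blocks of a block diagonal operator at once. It thus also shows that quasidiagonal operators are norm limits of algebraic quasidiagonal operators, a question discussed in [10, 14].

## 4 Examples and lower bounds

### 4.1 A weighted shift

Let $n=m+1$, and define a matrix $F$ of order $n$ by

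$$Fe_j=\sqrt{j/n}\ e_{j+1}\quad(j<n),\qquad Fe_n=0.$$

This is a truncated creation operator. It satisfies $\|F\|\le1$ and

$$F^HF-FF^H=\tfrac1nI-e_ne_n^H. \tag{15}$$

Let $A=F\otimes I_s$ and $S=\operatorname{span}\{e_1,\ldots,e_m\}\otimes\mathbb C^s$. Then $S$ is a block Krylov subspace with block size $s$. The following trace argument is familiar from the theory of hyponormal operators [8].

**Proposition 4.1** *For this matrix, every subspace $\mathcal W$ of codimension $k$ in $S$ satisfies*

$$\rho(\mathcal W)^2\ \ge\ \frac{s}{k+s}-\frac1{m+1}. \tag{16}$$

**Proof.** Write $P=P_{\mathcal W}$. By (15),

$$\frac{ms-k}{m+1}=\operatorname{tr}P(A^HA-AA^H)=\|(I-P)AP\|_F^2-\|PA(I-P)\|_F^2.$$

Since $I-P$ has rank $k+s$, the right-hand side is at most $(k+s)\rho(\mathcal W)^2$. Division by $k+s$ gives (16). ■

Letting $m\to\infty$ shows that the constant 32 in (9) cannot be replaced by any number less than one.

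Theorem 3.1 is sharp in the same sense. Let $\|E\|\le\epsilon$, and let $\mathcal V$ be an invariant subspace of $A^H+E$ which contains $e_n\otimes\mathbb C^s$. Then $\mathcal V^\perp\subset S$ and $\rho(\mathcal V^\perp)\le\epsilon$, so (16) gives

$$\dim\mathcal V\ \ge\ \frac{s}{\epsilon^2+1/n}.$$

For $s=1$ this also bounds the degree of the minimal polynomial of $A^H+E$ from below. Theorem 3.2 is therefore optimal up to its logarithmic factor. Adding $2I$ to $A$ changes no invariant subspace and gives examples with condition number at most 3.

### 4.2 A well conditioned normal matrix

The preceding example concerns exact termination. One might hope that a fixed reduction of the residual could be obtained in far fewer steps. The next result shows that at most a power of the logarithm can be saved. It is related to Voiculescu's obstruction to diagonalizing normal operators with planar Lebesgue spectrum [19], but the proof is direct.

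**Theorem 4.1** *There is an absolute constant $c>0$ with the following property. For every $0<\epsilon\le1/4$ there are a diagonal matrix $A$, with $\|A\|=1$ and $\kappa_2(A)\le2$, and a unit vector $r_0$ such that*

$$\|p(A+E)r_0\|\ \ge\ 1/2$$

*for every $E$ with $\|E\|\le\epsilon$, and every polynomial $p$ with $p(0)=1$ and degree $m\le c\,\epsilon^{-2}/\log^3(1/\epsilon)$.*

**Proof.** Let $\mu$ be normalized area measure on the annulus $1/2\le|\zeta|\le1$. Partition the annulus into finitely many sets of positive measure and diameter at most $\epsilon$. Choose a point in each set, with at least one on the unit circle, and let $\psi$ be the step function with these values. Let $A$ be multiplication by $\psi$ on the space of step functions for this partition, with the norm of $L^2(\mu)$. Take $r_0\equiv1$.

For a step function $q$ we can write

$$(A+E)q=\zeta q+Dq,\qquad Dq=(\psi-\zeta)q+Eq,\qquad\|Dq\|\le2\epsilon\|q\|.$$

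Suppose that $r=p(A+E)r_0$ has norm less than $1/2$. Then $m\ge1$. We first show that $p$ must be small on most of the annulus, and then that this contradicts $p(0)=1$.

Let $\{v_i\}$ be an orthonormal basis of the $m$-th Krylov subspace of $A+E$ and $r_0$. Define

$$w(\zeta)=\sum_i\Big(|v_i(\zeta)|^2+(2\epsilon)^{-2}|(Dv_i)(\zeta)|^2\Big).$$

Then $\int w\,d\mu\le2m$, and every $q$ in this Krylov subspace satisfies

$$|q(\zeta)|\le\sqrt{w(\zeta)}\,\|q\|,\qquad|(Dq)(\zeta)|\le2\epsilon\sqrt{w(\zeta)}\,\|q\|. \tag{17}$$

For each $z$, division of $p(t)-p(z)$ by $t-z$ gives a vector $q_z$ in this subspace such that

$$(\zeta-z)q_z(\zeta)+(Dq_z)(\zeta)=r(\zeta)-p(z) \tag{18}$$

at every point $\zeta$ of the annulus. Let $\Delta_z$ be the disk of radius $8\epsilon$ about $z$, and put

$$\omega(z)^2=\int_{\zeta\notin\Delta_z}\frac{1+|r(\zeta)|^2}{|\zeta-z|^2}\,d\mu(\zeta).$$

Call a point $z$ of the annulus *regular* if

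$$\int_{\Delta_z}w\,d\mu\le\frac1{16}\qquad\text{and}\qquad4\epsilon\sqrt{w(z)}\,\omega(z)\le\frac1{10}.$$

Let $z$ be regular. By (17), the part of $q_z$ on $\Delta_z$ has norm at most $\|q_z\|/4$. By (18), the remaining part has norm at most $\|q_z\|/4+\omega(z)(1+|p(z)|)$. Hence $\|q_z\|\le2\omega(z)(1+|p(z)|)$. Setting $\zeta=z$ in (18) and using (17) gives $|p(z)-r(z)|\le(1+|p(z)|)/10$. Thus, at regular points,

$$|p(z)|\le g(z)\equiv\frac{10|r(z)|+1}{9},\qquad\text{where}\quad\int g\,d\mu\le\frac23. \tag{19}$$

By Fubini's theorem, the mean over $z$ of $\int_{\Delta_z}w\,d\mu$ is at most $C\epsilon^2m$, and the mean of $\omega^2$ is at most $C\log(1/\epsilon)$. The Markov and Cauchy–Schwarz inequalities bound the measure of the set of irregular points by

$$C\Big(\epsilon^2m+\epsilon\sqrt{m\log(1/\epsilon)}\Big)\ \le\ \theta\equiv\frac{C_1\sqrt c}{\log(1/\epsilon)},$$

where $C_1$ is absolute and $c\le1$. We take $c$ so small that $\theta\le1/1000$.

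We also need a crude bound on $p$ in the unit disk. For each root $a$ of $p$ and $|z|,|z'|\le1$,

$$\log|z'-a|-\log|z-a|\le\log(1+2/|z-a|).$$

The integral of the right-hand side with respect to $d\mu(z)$ is bounded independently of $a$. Sum over the roots, average over regular $z$, and use (19). This gives

$$\max_{|z'|\le1}\log|p(z')|\le Cm. \tag{20}$$

Call a radius $t\in[1/2,1]$ *good* if irregular points occupy at most a fraction $100\theta$ of the circle $|z|=t$, and the mean of $g$ on this circle is at most $9/10$. By Markov's inequality, the good circles have $\mu$-measure at least $1-1/100-20/27>0.24$. The radial density of $\mu$ is at most $8/3$, so the good radii have total length at least $0.09$.

Let $h=400\theta$, and take a maximal set of good radii $t_0<\cdots<t_d$ whose mutual distances are at least $h$. Then $2h(d+1)\ge0.09$. Put $M_j=\max_{|z|=t_j}\log^+|p(z)|$.

At points of modulus $t_j$, the Poisson kernel of the circle of radius $t_{j+1}$ is at most $2/h$. Apply the Poisson inequality to the subharmonic function $\log^+|p|$. The irregular points contribute at most $(2/h)\,100\theta\,M_{j+1}$. By (19) and Jensen's inequality, the regular points contribute at most $\log(1+2/h)$. Therefore

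$$M_j\le\tfrac12M_{j+1}+\log(1+2/h).$$

Together with (20), this yields $M_0\le C\,2^{-d}m+2\log(1+2/h)$. For $c$ small enough, the lower bound on $d$ gives $2^{-(d+1)}\le\epsilon^2\le1/m$. Hence $M_0\le C\log(1/\theta)$.

Finally, let $\beta\le100\theta$ be the fraction of irregular points on $|z|=t_0$. The mean value inequality and Jensen's inequality give

$$0=\log|p(0)|\ \le\ \beta M_0+(1-\beta)\log\frac{9}{10(1-\beta)}.$$

As $c\to0$, the right-hand side tends to $\log(9/10)<0$, uniformly in $\epsilon$. For small $c$ this is a contradiction. ■

## 5 Conclusion

For any matrix, all but $O(\epsilon^{-2})$ dimensions of a Krylov subspace form an invariant subspace with relative backward error $\epsilon$. Any vector lies in a subspace of dimension $O(\epsilon^{-2})$ with the same backward error. Both orders are optimal. Of the two requirements for progress in (2), the existence of a nearly invariant subspace is therefore automatic for large $m$, and only its angle with $r_0$ remains an assumption.

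The results also determine, up to logarithmic factors, how long GMRES can fail to halve the residual on all matrices in a neighborhood of relative radius $\epsilon<1/\kappa_2(A)$. In the worst case this lasts about $\epsilon^{-2}$ steps, however large the matrix. This does not by itself provide a faster solver, since the perturbations in Theorems 3.1 and 3.2 are constructed from the whole matrix. We do not know whether the logarithms in Theorems 3.2 and 4.1 are needed, or whether the same upper bounds hold with real subspaces and real perturbations.
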